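\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Error Floor of Locally Private Gradient Aggregation over the Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a parameter server can average $n$ gradients of dimension $d$ in $N$ uses of a Gaussian multiple access channel, when every codeword has power at most $P$ and is $(\epsilon,\delta)$ locally differentially private. This is the federated learning model of Sonee and Rini, with arbitrary encoders and decoder. We show that if $N<d$, the mean square error has a floor that no number of clients removes. For $d/2<N<d$ the floor is $P^{-N/(d-N)}$, up to a power of $\ln P$. For $N\le d/2$ and $\delta=0$ it is $(P^N\epsilon^{2(d-2N)})^{-1/(2d-3N)}$, while any $\delta>0$ removes the dependence on $\epsilon$. In the latter range we find the optimal error jointly in $n$, $P$, $\epsilon$ and $\delta$, up to constants depending only on $d$. It decays polynomially in $P$, whereas the error of the binomial scheme of Sonee and Rini decays at best as $1/\ln P$. The converse rests on a volume growth argument of inverse Littlewood--Offord type.
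\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) trains a model by repeatedly averaging gradients computed by its clients. On a wireless uplink, the clients share a multiple access channel (MAC) of limited power and bandwidth. Their gradients also reveal their data, which motivates a local differential privacy (LDP) constraint on each transmission.

Sonee and Rini \cite{SR} treated the two constraints together, combining the rate allocation of \cite{CT} with the binomial mechanism of \cite{cpSGD}. In their scheme, BinLDP-QSGD, each client quantizes its gradient, adds binomial noise, and transmits at a rate inside the MAC capacity region. The quantization levels and noise parameters minimize a bound on the mean square error (MSE) of the averaged gradient. It is natural to ask how far this MSE can be lowered if the scheme itself may be changed.

Decoding a sum can be much cheaper than decoding its terms \cite{NG}. Analog aggregation exploits this with one channel use per coordinate, and is studied under LDP in \cite{STL}. Without privacy, Lee, Barnes and \"Ozg\"ur \cite{LBO} showed that analog schemes are nearly optimal for parametric estimation, and noted that theirs need at least as many channel uses as parameters. Lower bounds and a lattice scheme for optimization over the MAC are given in \cite{Jha}, and continuous encoders are examined in \cite{Raz}. The converses in \cite{LBO,Jha}, like the statistical LDP bound of \cite{DJW}, tend to zero as the number of clients grows. They leave open whether many clients can make up for missing bandwidth.

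\subsubsection*{Contributions}
We show that, in the model of \cite{SR}, they cannot. Our converse holds for any number of clients, arbitrary client-dependent encoders, and unlimited public randomness. We also give a scheme that matches it, up to a logarithmic factor in one range of bandwidths and up to constants elsewhere. There are two thresholds. Below one channel use per coordinate, an error floor appears. Below one half, pure privacy raises that floor.

The scheme is assembled from familiar parts: subsampled randomized response \cite{War,DJW}, integer constellations with generic coefficients \cite{MOMK}, hybrid digital--analog superposition \cite{MP}, and linear maps wound on a torus \cite{VC}. The main new element is the converse. It uses Fourier level sets, as Hal\'asz \cite{Hal} did, and discards exceptional summands at a scale of bounded doubling, as in inverse Littlewood--Offord theory \cite{TV,NV}. It also uses the kernel of a mean map, an idea found in \cite{AS}. The arguments we need are proved in the Appendix.

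\subsubsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, constants are positive and depend only on $d$. Total variation distance is abbreviated TV.

\section{System Model and Problem Formulation}
\subsection{FL model with power and privacy constraints}
Consider one iteration. Client $i\in[n]$ holds a gradient $g_i\in\R^d$ with $\|g_i\|\le1$, and the PS wants $g=\frac1n\sum_i g_i$. A norm bound $D$ multiplies all squared errors by $D^2$. All parties may observe a random variable $U$ that is independent of the data. Client $i$ forms a codeword $x_i\in\R^N$ from $g_i$, $U$ and its own independent coins. The PS receives
\begin{equation}
y=\sum_{i\in[n]}x_i+z,\qquad z\sim\mathcal N(0,\mathbf I_N),
\end{equation}
and outputs $\hat g=\hat g(y,U)$. As in \cite{SR}, there are two constraints.

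\noindent{\bf (i) The communication constraint.} Every codeword satisfies
\begin{equation}\label{eq:power}
\|x_i\|^2\le NP.
\end{equation}

\noindent{\bf (ii) The privacy constraint.} For every value of $U$, all inputs $g_i,g_i'$ and every measurable set $\mathcal M$,
\begin{equation}\label{eq:ldp}
\Pr(x_i\in\mathcal M\mid g_i,U)\le e^\epsilon\Pr(x_i\in\mathcal M\mid g_i',U)+\delta.
\end{equation}

Throughout, $P\ge1$, $0<\epsilon\le4$ and $0\le\delta\le1/2$. Any other fixed upper limit on $\epsilon$ would change only the constants.

\subsection{Optimization setting}
The program in \cite[Thm.~2]{SR} minimizes an MSE bound over the parameters of one scheme. We minimize the MSE over all schemes:
\begin{equation}\label{eq:opt}
\cE^*=\inf_{\text{schemes obeying \eqref{eq:power}, \eqref{eq:ldp}}}\ \sup_{g_1,\dots,g_n}\E\|\hat g-g\|^2 .
\end{equation}
We allow bias, so our lower bound covers the unbiased estimates required in \cite{SR} as well.

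The MSE controls learning even in the presence of bias. Let the loss $\ell$ be $\lambda$-strongly convex with $\mu$-Lipschitz gradient, and let $g=\nabla\ell(w)$. Then
\[
\ell(w-\hat g/\mu)\le\ell(w)-\frac{\|g\|^2}{2\mu}+\frac{\|\hat g-g\|^2}{2\mu}
\]
and $\|g\|^2\ge2\lambda(\ell(w)-\ell^*)$. Hence $T$ such steps, each with MSE at most $\cE$, give
\[
\E\,\ell(w_T)-\ell^*\le(1-\lambda/\mu)^T(\ell(w_0)-\ell^*)+\cE/(2\lambda).
\]

\subsection{Preliminaries}
We use the following form of a result of Kairouz, Oh and Viswanath \cite{KOV}; see also \cite{MV}.

\begin{lemma}\label{lem:kov}
Suppose that $Q_b(\mathcal M)\le e^\epsilon Q_{-b}(\mathcal M)+\delta$ for all $\mathcal M$ and $b=\pm1$. With $\alpha=\tanh(\epsilon/2)$, there are distributions $K_{\pm1}$ and $L_{\pm1}$ such that
\[
Q_b=(1-\delta)\Big(\frac{1+\alpha}2K_b+\frac{1-\alpha}2K_{-b}\Big)+\delta L_b .
\]
\end{lemma}

We also use Pinsker's inequality, together with the fact that two random signs with means $p,p'\in[-\frac12,\frac12]$ have relative entropy at most
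\begin{equation}\label{eq:kl}
(p-p')^2/(1-p'^2)\le\tfrac43(p-p')^2 .
\end{equation}

\section{Main Results}
We first describe a scheme, SumLDP-QSGD, in which the PS decodes only the sum of the messages. Its quantizer is given in Sec.~\ref{sec:quant} and its channel code in Sec.~\ref{sec:code}. The solution of \eqref{eq:opt} is in Sec.~\ref{sec:sol}.

\subsection{Sparse private quantization}\label{sec:quant}
Let $(m,\alpha)$ be either $(n,\tanh(\epsilon/2))$ or $(n\delta,1)$. Fix a target accuracy $\eta\in(0,1]$ and put
\[
k=(\alpha\eta)^{-2},\qquad M=k\alpha=\sqrt k/\eta .
\]
We require $k\le m$. With probability $1-k/n$, client $i$ sets its message $s_i\in\Z^d$ to zero. Otherwise it draws $j$ uniformly from $[d]$, draws a sign $\sigma$ with mean $\alpha g_{i,j}$, and sets $s_i=\sigma e_j$, where $e_j$ is the $j$th unit vector.

For the first choice of $(m,\alpha)$, every likelihood ratio is at most $(1+\alpha)/(1-\alpha)=e^\epsilon$. For the second, any two message distributions have TV at most $k/n\le\delta$. So any fixed function of $s_i$ satisfies \eqref{eq:ldp}.

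\subsection{Hybrid coding of the sum}\label{sec:code}
Let $d_a=d$ if $N\ge d$, and $d_a=\min\{N,d-N\}$ otherwise. The last $d_a$ coordinates are sent in analog form and the others in digital form. Client $i$ transmits
\[
x_i=\big[\,A\ \ \ B/\sqrt k\,\big]s_i ,
\]
where $A\in\R^{N\times(d-d_a)}$, and $B\in\R^{N\times d_a}$ has orthonormal columns. Splitting $s=\sum_is_i$ as $(s',s'')$ accordingly, we have
\[
y=As'+Bs''/\sqrt k+z .
\]

If $N\ge d$, the PS outputs $d\sqrt k\,B^{\sf T}y/M$. If $N<d$, let $\Lambda=\sqrt N+\sqrt{40\ln(1/\eta)}$. The PS looks for an integer vector $q$ and a real vector $x$ with
\begin{equation}\label{eq:test}
\|q\|_\infty\le2M,\quad\|x\|\le\frac{2\sqrt d}\eta,\quad\|y-Aq-Bx\|\le\Lambda .
\end{equation}
It outputs zero if there is no such pair, and otherwise
\[
\hat g=\frac dM\big(q,\ \sqrt k\,B^{\sf T}(y-Aq)\big).
\]

\begin{theorem}\label{thm:ach}
Suppose that $N\ge d$, or that for a sufficiently large constant $C$,
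\begin{equation}\label{eq:cond}
P^{N/2}\ge\frac{C}{\eta^{d-N}}\times
\begin{cases}
\big(\ln\frac2\eta\big)^{(2N-d)/2},& d/2<N<d,\\
(\alpha\eta)^{-(d-2N)},& N\le d/2 .
\end{cases}
\end{equation}
Then $A$ and $B$ can be chosen so that SumLDP-QSGD satisfies \eqref{eq:power} and \eqref{eq:ldp}, and for all inputs
\[
\E\|\hat g-g\|^2\lesssim\eta^2,\qquad\|\E\hat g-g\|\lesssim\eta^{10}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The scheme uses no public randomness. It is exactly unbiased when $N\ge d$. For $N<d$ we do not obtain exact unbiasedness.
\end{remark}

\subsection{Solution of the optimization problem}\label{sec:sol}
For $a>0$ define
\begin{equation}
\Phi(a)=\begin{cases}
0,&N\ge d,\\
P^{-N/(d-N)},&d/2<N<d,\\
\big(P^Na^{2(d-2N)}\big)^{-1/(2d-3N)},&N\le d/2 .
\end{cases}
\end{equation}
This quantity does not depend on $n$. Our main result follows, with the convention $1/0=\infty$.

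\begin{theorem}\label{thm:main}
For all $n$ and $N$,
\begin{equation}\label{eq:main}
\cE^*\gtrsim\min\Big\{1,\ \frac1{n\epsilon^2}+\Phi(\epsilon),\ \frac1{n\delta}+\Phi(1)\Big\}.
\end{equation}
If $N\le d/2$ or $N\ge d$, the reverse inequality also holds. If $d/2<N<d$, it holds after $\Phi$ is multiplied by $(\ln2P)^{(2N-d)/(d-N)}$.
\end{theorem}
\begin{IEEEproof}
For each choice of $(m,\alpha)$, take $\eta^2=1/(m\alpha^2)+C\Phi(\alpha)$ with $C$ large, including the logarithmic factor when $d/2<N<d$. If $\eta\le1$, Theorem~\ref{thm:ach} applies. Otherwise the PS outputs zero. Since $\tanh(\epsilon/2)\asymp\epsilon$, this gives the upper bounds. The lower bound is proved in Appendices B--D.
\end{IEEEproof}

The case $N\ge d$ is the usual statistical rate and is included for comparison. The thresholds can be read as follows. The mean of $y$ grows with $n$, but it is linear in the distribution of the gradients, so it can carry only $N$ coordinates. The other $d-N$ must be carried by structure at scales between the noise level and the amplitude of one codeword. At most $N$ of these can be analog. The remaining ones are in effect decoded exactly, together with their privacy noise.

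\begin{remark}
In BinLDP-QSGD every client sends at least $d$ bits, so the sum-rate constraint forces $nd\le\frac N2\log_2(1+nP)$. The required power is therefore exponential in $n$. By \eqref{eq:stat} below, which does not involve the channel, its MSE is at least of order $1/\ln2P$ for fixed $d$ and $N$. In contrast, for $\delta=0$, $N\le d/2$ and large $n\epsilon^2$, Theorem~\ref{thm:main} shows that the statistical rate $1/(n\epsilon^2)$ is attainable exactly when
\[
P\gtrsim(n\epsilon^2)^{d/N-1}\,n^{d/N-2}.
\]
\end{remark}

\begin{remark}
Let $N<d/2$ and $n\to\infty$. The floor has order $\min\{1,\Phi(\epsilon)\}$ when $\delta=0$, and order $\Phi(1)$ for every fixed $\delta>0$. At high power, pure privacy thus costs a factor of order $\epsilon^{-2(d-2N)/(2d-3N)}$.
\end{remark}

\begin{remark}\label{rem:dim}
The constants in Theorem~\ref{thm:main} can be very large. The existence of the floor does not depend on this: for an absolute constant $C$ and all $N<d$, the proof gives
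\[
\cE^*\ge d^{-C}(d^CP)^{-N/(d-N)}.
\]
\end{remark}

\section{Numerical Results}
We evaluate the formulas at the dimension $d=10$ used in \cite{SR}; no simulation is involved. For $\delta=0$ and high power, the floor has the form $P^{-a}\epsilon^{-b}$, up to a logarithmic factor when $5<N<10$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccccc}
$N$&1&2&3&4&5&6&8&9\\\hline
$a$&$\frac1{17}$&$\frac17$&$\frac3{11}$&$\frac12$&1&$\frac32$&4&9\\
$b$&$\frac{16}{17}$&$\frac67$&$\frac8{11}$&$\frac12$&0&0&0&0
\end{tabular}
\end{center}
For $N\ge10$ there is no floor. With $N=40$, $\delta=10^{-2}$ and binomial parameter $1/2$, the constraints of \cite[Thm.~2]{SR} require at least $848$ binomial trials and two quantization levels, hence $1+nP\ge850^{n/2}$. At the same bandwidth, SumLDP-QSGD is order-optimal for every $n$ with $P=1$.

\section{Conclusion}
We characterized the least error of locally private gradient aggregation over the Gaussian MAC. Coding for the sum improves the decay of the error in the power from logarithmic to polynomial. With fewer channel uses than coordinates, neither another scheme nor more clients can improve the exponent.

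The floor relies on power being limited for each codeword, as it is in \cite{SR}, and not only in expectation. It concerns one aggregation round, so it does not bound algorithms that spread a gradient over several rounds. The logarithmic gap for $d/2<N<d$ and the sharp dependence on $d$ remain open.

\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:ach}}
The matrix $A$ will have entries in $[-\sqrt P,\sqrt P]$. Since $k\ge1$, \eqref{eq:power} then holds. We have $\E s=Mg/d$ and $\E\|s-\E s\|^2\le k$. Therefore
\[
\tilde g=\frac dM\big(s',\ s''+\sqrt k\,B^{\sf T}z\big)
\]
is unbiased, with MSE at most $d^2(d+1)k/M^2\lesssim\eta^2$. For $N\ge d$ this is the output of the PS.

Let $N<d$, and let $\mathcal G$ be the event that $\|s\|_\infty\le2M$ and $\|z\|\le\Lambda$. Bernstein's inequality, with $M\le k$, and the Gaussian tail bound give
\[
\Pr(\mathcal G^c)\le2d\,e^{-0.3/\eta^2}+\eta^{20}\lesssim\eta^{20}.
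\]
We will choose $A$ and $B$ so that
\begin{equation}\label{eq:sep}
\|Aq+Bx\|>2\Lambda
\end{equation}
for all nonzero integer $q$ with $\|q\|_\infty\le4M$ and all $\|x\|\le4\sqrt d/\eta$. On $\mathcal G$, the pair $(s',s''/\sqrt k)$ satisfies \eqref{eq:test}, and by \eqref{eq:sep} every such pair has $q=s'$. So $\hat g=\tilde g$ on $\mathcal G$. Moreover, $\|\hat g\|\lesssim1$ always, because $\Lambda\lesssim1/\eta$. The MSE bound follows, and the bias bound follows by Cauchy--Schwarz.

To obtain \eqref{eq:sep}, put $G=4\sqrt d/\eta+2\Lambda\lesssim1/\eta$. A violation requires $\|Aq\|\le G$.

\emph{Case $N=d/2$.} Take $B=\mathbf I_N$ and $A=\sqrt P\,\mathbf I_N$. Condition \eqref{eq:cond} gives $\sqrt P>G$.

\emph{Case $N<d/2$.} Take $B=\mathbf I_N$, and let $A$ have independent entries uniform on $[-\sqrt P,\sqrt P]$. For nonzero $q\in\Z^{d-N}$,
\[
\Pr(\|Aq\|\le G)\le\big(G/(\sqrt P\|q\|_\infty)\big)^N.
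\]
There are $\lesssim t^{d-N-1}$ vectors with $\|q\|_\infty=t$. A violation thus has probability $\lesssim P^{-N/2}\eta^{-N}M^{d-2N}$. As $M=1/(\alpha\eta^2)$, this probability is below one by \eqref{eq:cond}.

\emph{Case $d/2<N<d$.} Take $A=\sqrt P\,\mathbf I_N$, and let the columns of $B$ span a uniformly random subspace of dimension $d-N$. A fixed unit vector is within distance $t$ of this subspace with probability $\lesssim t^{2N-d}$. So, up to a constant, a violation has probability at most
\[
\sum_{\substack{q\in\Z^N\\0<\|q\|\le G/\sqrt P}}\Big(\frac{\Lambda}{\sqrt P\|q\|}\Big)^{2N-d}\lesssim\frac{\Lambda^{2N-d}}{P^{N/2}\eta^{d-N}} .
\]
Since $\Lambda\lesssim\sqrt{\ln(2/\eta)}$, the probability is again below one by \eqref{eq:cond}. \hfill$\blacksquare$

\subsection*{B. The statistical term}
Fix any scheme obeying \eqref{eq:power} and \eqref{eq:ldp}, with worst-case MSE $\cE$. For any prior on the inputs, some value of $U$ has Bayes risk at most $\cE$. For each prior below we fix such a value.

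We use inputs $g_i=b_ie_{j(i)}$, where the $b_i$ are signs and the indices $j(i)$ are fixed. Let $\alpha=\tanh(\epsilon/2)$. By Lemma~\ref{lem:kov}, client $i$ can be simulated as follows.
\begin{enumerate}
\item Independently of $b_i$, it sets $\alpha_i=1$ with probability $\delta$, and $\alpha_i=\alpha$ otherwise. It draws two codewords $x_i^{+1},x_i^{-1}$, from $L_{\pm1}$ in the first case and from $K_{\pm1}$ in the second.
\item It draws a sign $\sigma_i$ with mean $\alpha_ib_i$ and sends $x_i^{\sigma_i}$.
\end{enumerate}

We first record the standard bounds
\begin{equation}\label{eq:stat}
\cE\gtrsim\frac1n,\qquad\cE\gtrsim\min\Big\{1,\frac1{n(\epsilon^2+\delta)}\Big\},
\end{equation}
whose constants are absolute. Let $j(i)=1$ for all $i$, and give the PS all pairs $(\alpha_i,\sigma_i)$, from which it can simulate $y$. For independent uniform $b_i$, the expected posterior variance of $\frac1n\sum_ib_i$ is $(1-\delta)(1-\alpha^2)/n$. This gives the first bound.

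Next let the $b_i$ be i.i.d.\ with mean $t$ or $-t$, each with prior probability $1/2$, where
\[
t^2=\min\big\{1/4,\ 1/(12n(\alpha^2+\delta))\big\}.
\]
By \eqref{eq:kl}, the two laws of the observations have relative entropy at most $6n(\alpha^2+\delta)t^2\le1/2$, hence TV at most $1/2$. Estimating the mean $\pm t$ therefore has risk at least $t^2/4$. The first coordinate of $\hat g$ has risk at most $2\cE+2/n$. Together with the first bound, this gives the second. It also proves \eqref{eq:main} for $N\ge d$.

\subsection*{C. Reduction to a sum of random signs}
Let $N<d$ and $\Theta=[-\frac12,\frac12]^d$. The core of the converse is the following lemma.

\begin{lemma}\label{lem:core}
Fix $\alpha\in(0,1]$ and, for $i\in[n]$, fix $j(i)\in[d]$, $\alpha_i\in\{\alpha,1\}$ and $v_i\in\R^N$ with $\|v_i\|^2\le NP$. Let $\theta$ be uniform on $\Theta$. Given $\theta$, let $\sigma_i$ be independent signs with means $\alpha_i\theta_{j(i)}$, and let $Y=\sum_i\sigma_iv_i+z$. Suppose that some estimator satisfies
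\[
\Pr\big(\|\hat\theta(Y)-\theta\|\le\eta\big)\ge0.9 .
\]
Then, for a constant $c_0$, the following hold.
\begin{itemize}
\item[(a)] $P^{N/2}\gtrsim\eta^{-(d-N)}$.
\item[(b)] If $N\le d/2$, $\eta\le c_0$, and at most $c_0/\eta^2$ of the $\alpha_i$ differ from $\alpha$, then
\[
P^{N/2}\gtrsim\eta^{-(d-N)}(\alpha\eta)^{-(d-2N)}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of \eqref{eq:main} from Lemma \ref{lem:core}]
By \eqref{eq:stat} we may assume $n\ge d$. Choose $j(\cdot)$ so that coordinate $j$ has $n_j\ge n/(2d)$ clients. Draw $\theta$ uniformly from $\Theta$, and then independent $b_i$ with means $\theta_{j(i)}$. The estimator $\hat\theta_j=(n/n_j)\hat g_j$ has risk at most $8d^2\cE+4d^2/n$, which is $O(d^2\cE)$ by \eqref{eq:stat}.

By Markov's inequality, we can fix the outcomes of step 1 of the simulation so that this risk at most triples and at most $3n\delta$ clients have $\alpha_i=1$. Put $v_i=(x_i^{+1}-x_i^{-1})/2$. Then $\|v_i\|^2\le NP$, and $y$ differs from $Y$ by a known vector. Applying Markov's inequality again, the hypothesis of Lemma~\ref{lem:core} holds with $\eta^2=Cd^2\cE$, for an absolute constant $C$.

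If $N>d/2$, part (a) gives $\cE\gtrsim P^{-N/(d-N)}$. With \eqref{eq:stat}, this proves \eqref{eq:main}.

Let $N\le d/2$. We may assume $\eta\le c_0$, since otherwise $\cE\gtrsim1$. Any encoder also has the trivial simulation in which $\sigma_i=b_i$ and $x_i^{\pm1}$ are drawn from its two output distributions. The same reduction then has $\alpha_i=\alpha=1$ for all $i$, and part (b) gives $\cE\gtrsim\Phi(1)$.

If $3n\delta>c_0/\eta^2$, then also $\cE\gtrsim1/(n\delta)$, and \eqref{eq:main} follows. Otherwise part (b) applies with $\alpha=\tanh(\epsilon/2)$ and gives $\cE\gtrsim\Phi(\epsilon)$. By \eqref{eq:stat}, $\cE$ is at least a constant times one of $1$, $1/(n\epsilon^2)$ and $1/(n\delta)$. In each case \eqref{eq:main} follows.
\end{IEEEproof}

\subsection*{D. Proof of Lemma \ref{lem:core}}
For $u\in\R^N$, let $\omega_i(u)\in(-\frac\pi2,\frac\pi2]$ be the residue of $\ip u{v_i}$ modulo $\pi$. For $I\subseteq[n]$ define
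\[
|u|_I^2=\|u\|^2+\sum_{i\in I}\omega_i(u)^2 .
\]
The function $|\cdot|_I$ is continuous, even and subadditive. Let $\cB_I(t)=\{u:|u|_I\le t\}$, with volume $V_I(t)$.

Given $\theta$, put $p_i=\alpha_i\theta_{j(i)}$. The partial sum $Y_I=\sum_{i\in I}\sigma_iv_i+z$ has characteristic function
\[
\phi_{I,\theta}(u)=e^{-\|u\|^2/2}\prod_{i\in I}\big(\cos\ip u{v_i}+\mathrm ip_i\sin\ip u{v_i}\big).
\]
The $i$th factor has squared modulus $1-(1-p_i^2)\sin^2\omega_i(u)$, and $|p_i|\le\frac12$. Hence
\begin{equation}\label{eq:cf}
1-|u|_I^2\le|\phi_{I,\theta}(u)|^2\le e^{-|u|_I^2/4}.
\end{equation}
Finally, put $\Sigma=\mathbf I_N+\sum_{i\in[n]}v_iv_i^{\sf T}$ and $W=(\det\Sigma)^{-1/2}$. The factor $W$ will cancel between Steps 1 and 2, which is why $n$ does not appear in the result.

\smallskip\noindent\emph{Step 1: the power constraint bounds the volumes.}
We claim that
\begin{equation}\label{eq:vol}
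V_I(t)\lesssim t^{2N}P^{N/2}W\quad\text{if }t\ge1\text{ and }|I^c|\le t^2 .
\end{equation}
The set $\cB_I(t)$ lies in the Euclidean ball of radius $t$. Cover that ball by $\lesssim(t\sqrt P)^N$ cells of diameter at most $(NP)^{-1/2}$. If $w$ is the difference of two points of $\cB_I(t)$ in one cell, then $|\ip w{v_i}|\le1$, so $\omega_i(w)=\ip w{v_i}$ for all $i$. Thus
\[
w^{\sf T}\Sigma w\le|w|_I^2+|I^c|\le5t^2 .
\]
Each cell therefore contributes volume $\lesssim t^NW$, which proves \eqref{eq:vol}. In the other direction, $|u|_I^2\le u^{\sf T}\Sigma u$ gives
\begin{equation}\label{eq:vollow}
V_I(1)\gtrsim W .
\end{equation}

\smallskip\noindent\emph{Step 2: accuracy forces concentration.}
Let $H=\int e^{-|u|_{[n]}^2/8}\,du$. We claim that
\begin{equation}\label{eq:count}
H\gtrsim\eta^{-(d-N)}W .
\end{equation}
Given $\theta$, the density of $Y$ is at most $H$, by \eqref{eq:cf} and Fourier inversion. Its mean is $F\theta$ for a fixed $N\times d$ matrix $F$, and its covariance is at most $\Sigma$. So with probability at least $0.9$, $Y-F\theta$ lies in the ellipsoid $\mathcal O=\{x:x^{\sf T}\Sigma^{-1}x\le10N\}$. It follows that the set
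\[
\{(\theta,y):\theta\in\Theta,\ \|\theta-\hat\theta(y)\|\le\eta,\ y\in F\theta+\mathcal O\}
\]
has volume at least $0.8/H$.

Write $\theta=\theta'+\theta''$, with $\theta''$ in a fixed $(d-N)$-dimensional subspace of $\ker F$ and $\theta'$ orthogonal to that subspace. For fixed $(\theta',y)$, the admissible $\theta''$ have volume $\lesssim\eta^{d-N}$. For fixed $\theta'$, the point $y$ lies in $F\theta'+\mathcal O$, of volume $\lesssim1/W$. Also $\|\theta'\|\le\sqrt d$. The set thus has volume $\lesssim\eta^{d-N}/W$, which proves \eqref{eq:count}.

By \eqref{eq:vol},
\[
H\le\sum_{t\ge1}e^{-(t-1)^2/8}V_{[n]}(t)\lesssim P^{N/2}W,
\]
and part (a) follows. Every constant used for (a) is at most $d^{O(N)}$. With $\eta^2=Cd^2\cE$, and with \eqref{eq:stat} when $n<d$, this also proves Remark~\ref{rem:dim}.

\smallskip
For part (b), put $r=1/(\alpha\eta)$, so that $r\ge1/\eta\ge1/c_0$. The constant $c_0$ is chosen last, and no other constant depends on it. We may therefore take $r$ to be larger than any given constant. We may also assume $P^{N/2}\le r^{2d}$, since otherwise (b) holds. Let $I_0=\{i:\alpha_i=\alpha\}$, so that $|I_0^c|\le c_0r^2$. Our aim is to show that the volumes grow by a factor of order $r^d$ between radius $1$ and radius $r$.

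\smallskip\noindent\emph{Step 3: removing exceptional clients.}
We find $I\subseteq I_0$ with $|I_0\setminus I|\le r^{3/2}$ such that, for a constant $K$ and $V_0=V_I(1/4)$,
\begin{gather}
|\omega_i(u)|\le\tfrac12\quad\text{for }i\in I,\ u\in\cB_I(r^{1/4}),\label{eq:good}\\
V_I(t)\le Kt^KV_0\quad\text{for }t\ge1 .\label{eq:poly}
\end{gather}

By \eqref{eq:vol} and \eqref{eq:vollow}, all the numbers $V_I(t)$ with $|I^c|\le r^2$ and $1\le t\le r$ are within a factor $r^{5d}$ of one another. Let $\mathcal R$ be the set of powers of $32$ in $[r^{1/4},r^{1/2}]$, so that $|\mathcal R|\asymp\ln r$. The product of the ratios $V_I(2\rho)/V_I(\rho/16)$ over $\rho\in\mathcal R$ telescopes and is at most $r^{5d}$. Hence there is a constant $K_0$ such that every $I$ with $|I^c|\le r^2$ has some $\rho\in\mathcal R$ with
\begin{equation}\label{eq:dbl}
V_I(2\rho)\le K_0V_I(\rho/16).
\end{equation}

Start with $I=I_0$ and repeat the following. Choose $\rho$ as in \eqref{eq:dbl}. If $|\omega_i(u_0)|>\frac12$ for some $i\in I$ and $u_0\in\cB_I(\rho)$, delete $i$ from $I$. Otherwise stop.

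To count the deletions, consider
\[
J_\rho(I)=\int\max\{0,\ 4\rho^2-|w|_I^2\}\,dw,
\]
which lies between $3\rho^2V_I(\rho)$ and $4\rho^2V_I(2\rho)$. Suppose $i$ is about to be deleted. For each $w\in\cB_I(\rho)$, both $w$ and $w+u_0$ lie in $\cB_I(2\rho)$, and $|\omega_i|>\frac14$ at one of them. So $|\omega_i|>\frac14$ on a subset of $\cB_I(2\rho)$ of volume at least $V_I(\rho)/2\ge V_I(2\rho)/(2K_0)$. Since $\rho^2\le r$, the deletion multiplies $J_\rho$ by at least $1+1/(128K_0r)$. It decreases no $J_{\rho'}$.

While $|I^c|\le r^2$, each $J_\rho$ can grow by a total factor of at most $2r^{5d}$. This allows only $O(r\ln^2r)$ deletions. As $c_0r^2+r^{3/2}\le r^2$, the process stops after fewer than $r^{3/2}$ deletions.

Fix the final $I$ and $\rho$. Then $|\omega_i|\le\frac12$ on $\cB_I(\rho)$ for all $i\in I$, which gives \eqref{eq:good}. Moreover, for every positive integer $l$,
\begin{equation}\label{eq:hom}
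l|u|_I\le\rho\quad\Longrightarrow\quad|lu|_I=l|u|_I .
\end{equation}
Indeed, $u,2u,\dots,lu$ all lie in $\cB_I(\rho)$. For $1\le h\le l$ and $i\in I$, the number $\omega_i((h-1)u)+\omega_i(u)$ has modulus at most $1<\pi/2$, so it equals $\omega_i(hu)$.

This lets us transfer \eqref{eq:dbl} to smaller radii. Let $0<t\le\rho/4$ and $l=\lfloor\rho/(4t)\rfloor\ge\rho/(8t)$. Take points of $\cB_I(2t)$ whose pairwise $|\cdot|_I$-distances exceed $t$. Multiplied by $l$, they lie in $\cB_I(\rho/2)$, and by \eqref{eq:hom} their distances exceed $\rho/8$. The translates of $\cB_I(\rho/16)$ centered at these multiples are disjoint and lie in $\cB_I(2\rho)$. So there are at most $K_0$ points. Taking a maximal such family gives
\[
V_I(2t)\le K_0V_I(t),\qquad0<t\le\rho/4 .
\]
This proves \eqref{eq:poly} for $t\le r^{1/5}$, and shows that $V_0\gtrsim V_I(1)\gtrsim W$. For $t\ge r^{1/5}$, \eqref{eq:vol} gives
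\[
V_I(t)\le V_I(t^5)\lesssim t^{10N}r^{2d}W\lesssim t^{20d}V_0,
\]
which completes the proof of \eqref{eq:poly}.

Since $|u|_I\le|u|_{[n]}$, \eqref{eq:poly} implies $H\lesssim V_0$. By \eqref{eq:count},
\begin{equation}\label{eq:V0}
V_0\gtrsim\eta^{-(d-N)}W .
\end{equation}

\smallskip\noindent\emph{Step 4: every direction of $\theta$ moves some phase.}
Define $\tau(u)\in\R^d$ by
\[
\tau_j(u)=\alpha\sum_{i\in I:\,j(i)=j}\omega_i(u).
\]
We claim that there is a constant $R\ge1$ such that, for every unit vector $a\in\R^d$,
\begin{equation}\label{eq:span}
\sup_{u\in\cB_I(R)}|\ip a{\tau(u)}|\gtrsim1/\eta .
\end{equation}

The set of $\theta\in\Theta$ for which $\tilde\theta=\theta+3\eta a$ is also in $\Theta$ has volume at least $\frac12$. The estimator fails with average probability at most $0.1$. So for some such pair $\theta,\tilde\theta$, the two failure probabilities sum to at most $0.4$. The corresponding laws of $Y$ have TV at least $0.6$.

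By \eqref{eq:kl}, the two laws of $(\sigma_i)_{i\notin I}$ have relative entropy at most
\[
12\eta^2\big(c_0/\eta^2+\alpha^2r^{3/2}\big)=12(c_0+r^{-1/2}),
\]
and hence TV at most $0.1$. These signs are independent of $Y_I$ given the parameter, and together with $Y_I$ they determine $Y$. Therefore the densities $f,\tilde f$ of $Y_I$ under $\theta,\tilde\theta$ have TV at least $\frac12$. Let $\phi,\tilde\phi$ be their characteristic functions.

To pass from TV to $L^2$, we show that $f$ is concentrated on a small set. Define
\[
\psi(y)=\frac1{V_0}\int_{\cB_I(1/4)}e^{\mathrm i\ip uy}\,\overline{\phi(u)}\,du .
\]
Then $|\psi|\le1$, and $\int\psi f\ge15/16$ by \eqref{eq:cf}. So $\mathcal A=\{y:\operatorname{Re}\psi(y)\ge\frac12\}$ has probability at least $7/8$ under $f$. By Plancherel's theorem, $\int|\psi|^2\le(2\pi)^N/V_0$, so $\mathcal A$ has volume at most $4(2\pi)^N/V_0$. Since $\int\max\{0,f-\tilde f\}\ge\frac12$, we have $\int_{\mathcal A}|f-\tilde f|\ge\frac38$. Cauchy--Schwarz and Plancherel now give
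\[
\int|\phi-\tilde\phi|^2\,du\ge\frac9{256}V_0\ge\frac{V_0}{32}.
\]
By \eqref{eq:cf} and \eqref{eq:poly}, we can fix a constant $R\ge1$ such that the complement of $\cB_I(R)$ contributes at most $V_0/64$ to this integral.

As $R\le r^{1/4}$, \eqref{eq:good} applies on $\cB_I(R)$. There, at any point of $\Theta$, the derivative of $\phi_{I,\theta}(u)$ with respect to $\theta$ in direction $a$ is $\phi_{I,\theta}(u)$ times
\[
\sum_{i\in I}\alpha a_{j(i)}\frac{\mathrm i\tan\omega_i(u)}{1+\mathrm ip_i\tan\omega_i(u)}=\mathrm i\ip a{\tau(u)}+O(R^2).
\]
Integrating from $\theta$ to $\tilde\theta$ and using \eqref{eq:cf}, we obtain on $\cB_I(R)$
\[
|\phi(u)-\tilde\phi(u)|\lesssim\eta\big(|\ip a{\tau(u)}|+R^2\big)e^{-|u|_I^2/8}.
\]
The square of the left side has integral at least $V_0/64$ over $\cB_I(R)$, while $\int e^{-|u|_I^2/4}du\lesssim V_0$. Hence
\[
\eta\Big(\sup_{u\in\cB_I(R)}|\ip a{\tau(u)}|+R^2\Big)\gtrsim1 .
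\]
For $c_0$ small enough, this is \eqref{eq:span}.

\smallskip\noindent\emph{Step 5: volume growth.}
By \eqref{eq:good}, $\tau$ is continuous on the compact set $\cB_I(R)$. Choose $u_1,\dots,u_d\in\cB_I(R)$ to maximize $|\det\Gamma|$, where $\Gamma=[\tau(u_1)\cdots\tau(u_d)]$. By \eqref{eq:span} the maximum is positive, and Cramer's rule gives
\[
\|\Gamma^{-1}\tau(u)\|_\infty\le1\quad\text{for }u\in\cB_I(R).
\]
Then \eqref{eq:span} implies $\|\Gamma^{\sf T}a\|_1\gtrsim1/\eta$ for every unit $a$. So the least singular value of $\Gamma$ is $\gtrsim1/\eta$.

Suppose that $q\in\Z^d$ has $\|q\|_\infty\ge2$ and that $u=\sum_jq_ju_j$ lies in $\cB_I(R)$. For $i\in I$, the number
\[
\zeta_i=\frac1\pi\Big(\sum_jq_j\omega_i(u_j)-\omega_i(u)\Big)
\]
is an integer, and $\|\zeta\|\le(d+1)R\|q\|_\infty$. Coordinate $j$ of $\Gamma q-\tau(u)$ is $\pi\alpha\sum_{i\in I:\,j(i)=j}\zeta_i$. Integer vectors satisfy $\|\zeta\|_1\le\|\zeta\|^2$, so
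\[
\frac{\|q\|_\infty-1}\eta\lesssim\|\Gamma q-\tau(u)\|\le\pi\alpha\|\zeta\|^2\lesssim\alpha\|q\|_\infty^2 .
\]
It follows that $\|q\|_\infty>c_1r$ for a constant $c_1$.

Consider the translates of $\cB_I(1/4)$ by the vectors $\sum_jq_ju_j$, for $q\in(2\Z)^d\cap[0,c_1r]^d$. If two of them met, the difference of their centers would lie in $\cB_I(R)$, contrary to what we just proved. So they are disjoint. There are at least $(c_1r/2)^d$ of them, and all lie in $\cB_I(Cr)$ for a constant $C\ge1$. By \eqref{eq:V0} and \eqref{eq:vol},
\[
r^d\eta^{-(d-N)}W\lesssim r^dV_0\lesssim V_I(Cr)\lesssim r^{2N}P^{N/2}W .
\]
Dividing by $r^{2N}W$ proves part (b). \hfill$\blacksquare$

\end{document}
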